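# THE PRICE OF ACCURACY-INDEPENDENT INFORMATION FOR LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A termination criterion acts on one sequence of functionals, chosen before the accuracy is known. We compare such sequences with information optimized for each accuracy separately, for linear operators on Banach spaces and arbitrary continuous linear functionals. The usual doubling construction matches the best $n$ functionals with its first $4n$ terms. We prove that the constant 4 is optimal. There is a compact operator such that, for every sequence and every $\lambda<4$, the first $\lambda n$ terms are worse than the best $n$ functionals by a power of $n$, for infinitely many $n$. For $\lambda<2.147\ldots$ the loss is at least of order $\sqrt{n/\log n}$. This is nearly the largest possible, since we show that every operator admits a sequence losing at most $38\sqrt n$ with $\lambda=1$. For noisy information with bounded cost per evaluation, the factor 4 remains necessary under the ideal stopping condition, outside a boundary set.

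## 1. INTRODUCTION

Suppose that $S(f)$ is to be approximated, where $S$ is a linear operator and $f$ is known through exact or noisy values of linear functionals. If the accuracy $\varepsilon$ is given beforehand, the functionals can be tailored to it. A computation governed by a termination criterion instead runs through one sequence $L_1,L_2,\dots$, and $\varepsilon$ determines only where it stops. We ask what this restriction costs.

The question arises in Kacewicz and Plaskota [5]. Their benchmark is the minimal diameter criterion cost $\mathrm{MC}^d(\varepsilon)$, in which the information may depend on $\varepsilon$. Under a growth condition (A) on $\mathrm{MC}^d$, they construct a single sequence that attains the benchmark up to constant factors in cost and accuracy. Their lower bounds involve $\mathrm{MC}^d$ itself, and so leave open whether any loss is necessary.

A factor 4 in cost suffices, by the familiar device of joining optimal blocks of doubling size; compare the treatment of the asymptotic setting in Traub et al. [9]. The same constant is optimal in online bidding. Chrobak et al. [1] transferred this fact to nested solutions of the $k$-median problem, using an instance in which every good solution contains one of several prescribed sets. Linear functionals are less rigid than finite sets, since they can be combined and perturbed. For compact operators between Hilbert spaces, indeed, the singular vectors give optimal exact information for all $n$ at once.

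A related question concerns subspaces that approximate a compact set in a Banach space. DeVore, Petrova and Wojtaszczyk [3] showed that the nested greedy subspaces can lose a factor $\sqrt n$ against the Kolmogorov widths. DeVore et al. [2, Theorems 4.2 and 4.6] show that $\sqrt n$ is the exact order of the loss when each subspace must lie in the closed span of the set. These lower bounds come from restricting the admissible subspaces. We know of no earlier unbounded loss caused by nesting alone.

The paper is arranged as follows. Section 2 fixes the notation. In §3 we record the doubling bound in a form that does not need (A). For arbitrary exact functionals we then show that, with no increase in their number, the loss in accuracy is at most $38\sqrt n$ (Theorem 3.2). With three times as many it is at most $54n^{1/4}$, and the exponent tends to zero as the factor approaches 4 (Theorem 3.3).

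Section 4 contains the main result. We construct one compact operator for which every factor below 4 forces a polynomial loss, and every factor below $2.147\ldots$ forces the maximal loss up to a logarithm (Theorem 4.1). The construction uses random norms in the manner of Gluskin [4] and Szarek [8]. Theorem 4.2 transfers the result to individual elements and noisy information with bounded cost. For this problem, the lower bound of [5] can thus be multiplied by any constant below 4, and by no constant above 4.

The lower bounds hold along sequences of accuracies, as do those of [5]. We consider nonadaptive information only. We do not determine the exact exponent of the loss for factors between $2.147\ldots$ and 4.

## 2. PRELIMINARIES

Let $S\ne0$ be a bounded linear operator from a real Banach space $F$ to a normed space $G$, and let $K$ be the closed ball of radius $R$ about $0$ in $F$. *Information* is a sequence $N=[L_1,L_2,\dots]$ from a class $\Lambda$ of functionals of norm at most one. For a precision sequence $\bar\Delta=[\Delta_1,\Delta_2,\dots]$, the admissible data for $f$ are the numbers $z_i$ with $|z_i-L_i(f)|\le\Delta_i$. The $i$th datum costs $c(\Delta_i)$, where $c\ge0$ is nonincreasing and positive near zero.

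An algorithm is a sequence $\phi$ of maps $\phi_n:\mathbb R^n\to G$. Its error $e_n(f)$ is the supremum of $\|S(f)-\phi_n(z_1,\dots,z_n)\|$ over admissible data. The ideal stopping condition stops at the least $n$ such that $e_j(f)\le\varepsilon$ for all $j\ge n$. The resulting cost $\sum_{i\le n}c(\Delta_i)$ is denoted by $\mathbb C(\phi,N,\bar\Delta,f)(\varepsilon)$, and is infinite if there is no such $n$.

We work with half the diameter of information,
$$r_n(N,\bar\Delta)=\sup\{\|Sh\|:\ \|h\|\le1,\ |L_i(h)|\le\Delta_i,\ i\le n\}.$$
By [5, (2.7)], a spline algorithm $\phi^*$ satisfies $e_n(f)\le\omega\, r_n(N,\bar\Delta)$ on $K$, where $\omega$ depends only on $R$ and the spline parameter. The *diameter criterion* stops when $\omega r_n\le\varepsilon$. Its cost is $\mathbb C^d(N,\bar\Delta)(\varepsilon)$, and $\mathrm{MC}^d(\varepsilon)$ is the infimum of this cost over $N$ and $\bar\Delta$. Condition (A) of [5] requires $\mathrm{MC}^d(\alpha\varepsilon)\le p\,\mathrm{MC}^d(\varepsilon)$ for some $\alpha>1$, $p<1$ and all small $\varepsilon$. A *boundary set* in $K$ is a set whose complement is dense in $K$.

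Except in Theorem 3.1, $\Lambda$ is the whole unit ball of $F^*$. For real $x\ge0$ and integers $n\ge0$ put
$$r_x(N)=r_{\lfloor x\rfloor}(N,\bar0),\qquad g_n=g_n(S)=\inf_N r_n(N).$$
The $g_n$ are the Gelfand numbers of $S$, indexed so that $g_0=\|S\|$. For $\lambda\ge1$, let $\gamma(\lambda)$ be the infimum of all $\gamma\ge0$ such that every operator $S$ admits information $N$ and a constant $C$ with
$$r_{\lambda n}(N)\le Cn^\gamma g_n,\qquad n\ge1.$$

Let $\Omega\subset F^*$ be the image under $S^*$ of the unit ball of $G^*$. For a finite-dimensional $U\subset F^*$, let $r(U)$ be the norm of $S$ on the common kernel of $U$. The Hahn–Banach theorem gives
$$r(U)=\sup_{x\in\Omega}\operatorname{dist}(x,U).\tag{2.1}$$
Any chain $U_1\subset U_2\subset\cdots$ with $\dim U_n\le n$ yields information with $r_n(N)\le r(U_n)$: extend bases successively, and pad with zeros if necessary.

**Lemma 2.1.** *For any information sequences $N^1,N^2,\dots$ there is $N$ with $r_n(N)\le\limsup_p r_n(N^p)$ for all $n$.*

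*Proof.* Let $U_n^p$ be the span of the first $n$ terms of $N^p$. Let $U_n$ consist of the weak\* limits, along a fixed free ultrafilter, of bounded sequences $u_p\in U_n^p$. These spaces are nested. All determinants $\det[u^i(f_j)]$ of order $n+1$ with $u^i\in U_n$ vanish, so $\dim U_n\le n$. The bound follows from (2.1) and the weak\* lower semicontinuity of the norm. $\square$

In particular $g_n$ is attained. We fix spaces $V_n\subset F^*$ with $\dim V_n\le n$ and $r(V_n)=g_n$.

## 3. THE CONSTRUCTION OF INFORMATION AND UPPER BOUNDS

We begin with the standard doubling argument, applied to the cost.

**Theorem 3.1.** *Let $\Lambda$ and $c$ be arbitrary. Suppose that $\mathrm{MC}^d(\varepsilon)$ is finite for all $\varepsilon>0$ and tends to infinity as $\varepsilon\to0^+$. For every $\alpha>1$ there are $N^*,\bar\Delta^*$ such that, for all $f\in K$ and all small $\varepsilon$,*
$$\mathbb C(\phi^*,N^*,\bar\Delta^*,f)(\alpha\varepsilon)\le\mathbb C^d(N^*,\bar\Delta^*)(\alpha\varepsilon)\le4\,\mathrm{MC}^d(\varepsilon).$$

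*Proof.* For $k\ge1$ let $\varepsilon_k=\inf\{\varepsilon:\mathrm{MC}^d(\varepsilon)<2^k\}>0$. Choose a finite block of functionals and precisions that costs less than $2^k$ and meets the diameter criterion at $\alpha\varepsilon_k$. Join the blocks in order. If $2^{k-1}\le\mathrm{MC}^d(\varepsilon)<2^k$, then $\varepsilon\ge\varepsilon_k$, so the first $k$ blocks suffice. They cost less than $2^{k+1}$. $\square$

Likewise, joining bases of $V_1,V_2,V_4,\dots$ gives
$$r_{4n}(N)\le g_n,\qquad n\ge1.\tag{3.1}$$

We turn to factors below 4. The next proof builds a chain from its largest member downwards, along geometrically spaced errors, as is done for medians in [1]. The additional difficulty is that the Euclidean norms used for projecting must fit the spaces that the projections produce. We resolve it by a fixed point argument.

**Theorem 3.2.** *For every $p\ge1$ there are spaces $U_1\subset\dots\subset U_p=V_p$ with $\dim U_n\le n$ and $r(U_n)\le38\sqrt n\,g_n$. Consequently, there is information $N$ with*
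$$r_n(N)\le38\sqrt n\,g_n,\qquad n\ge1.$$

*Proof.* The second assertion follows from the first and Lemma 2.1. We may assume $p\ge2$ and $g_{p-1}>0$. Indeed, if $p>p'=\operatorname{rank}S$, then $V_{p'}=\operatorname{span}\Omega\subset V_p$, and it suffices to treat $p'$.

Put $n_1=1$. Let $n_{k+1}$ be the least $n>n_k$ such that $g_n\le g_{n_k}/2$ or $n=p$, and stop at $n_{q+1}=p$. Write $\theta_k=g_{n_k}$. For $x\in\Omega$, let $v_k=v_k(x)$ be a best approximation to $x$ from $V_{n_k}$, and put $v=v_{q+1}$. Then
$$\|v-v_k\|\le2\theta_k,\qquad\|v_k\|\le2\|S\|.$$

Let $X=\sum_{k\le q+1}V_{n_k}$. Let $\mathcal Q$ be the compact convex set of quadratic forms on $X$ with $0\le Q(u)\le\|u\|^2$, and fix a positive definite $Q_0\in\mathcal Q$. By the Kiefer–Wolfowitz theorem [6], every $m$-dimensional space of continuous functions on a compact set admits a probability measure $\mu$ with $\sup u^2\le m\int u^2d\mu$ on that space. Applied to the dual ball of $X$, this shows that every $m$-dimensional subspace of $X$ admits $Q\in\mathcal Q$ with $\|u\|^2\le mQ(u)$ on the subspace.

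Given $(Q_1,\dots,Q_q)\in\mathcal Q^q$, define Euclidean norms on $X$ by
$$|u|_k^2=Q_0(u)+\sum_{i=1}^k2^{i-k}Q_i(u).$$
They satisfy $|u|_k\le\sqrt3\|u\|$ and $|u|_k\le\sqrt2\,|u|_{k+1}$.

We define linear maps $B_k:V_{n_k}\to V_p$ downwards, starting with the identity $B_{q+1}$. Put $\eta=(\theta_q/(4\|S\|))^2$. For $u\in X$ let $\Pi_ku=B_{k+1}w$, where $w\in V_{n_{k+1}}$ minimizes
$$|u-B_{k+1}w|_k^2+\eta Q_0(w).$$
Let $B_k$ be the restriction of $\Pi_k$ to $V_{n_k}$. The ranges of the $B_k$ are nested. Since $\eta>0$, the maps depend continuously on $(Q_1,\dots,Q_q)$.

The map $\Pi_k$ has the form $B(B^*B+\eta I)^{-1}B^*$, so it is a contraction for $|\cdot|_k$. Testing the minimization for $u=v$ with $w=v_{k+1}$, we obtain
$$
\begin{aligned}
|v-B_kv_k|_k&\le|v-\Pi_kv|_k+|v-v_k|_k\\
&\le|v-B_{k+1}v_{k+1}|_k+\tfrac12\theta_q+2\sqrt3\,\theta_k\\
&\le|v-B_{k+1}v_{k+1}|_k+4\theta_k .
\end{aligned}
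$$
The first term in the last line vanishes for $k=q$. For $k<q$ we have $\theta_{k+1}\le\theta_k/2$. As $7\sqrt2+4<14$, downward induction gives $|v-B_kv_k|_k\le14\theta_k$. Hence
$$Q_k(v_k-B_kv_k)^{1/2}\le18\theta_k.\tag{3.2}$$

Assign to $(Q_k)$ the set of all $(Q'_k)\in\mathcal Q^q$ such that
$$\|u-B_ku\|^2\le n_kQ_k'(u-B_ku),\qquad u\in V_{n_k},\ k\le q.$$
This set is nonempty and convex, and the assignment has closed graph. Kakutani's theorem provides a fixed point. At that point (3.2) gives $\|x-B_kv_k\|\le19\sqrt{n_k}\,\theta_k$ for all $x\in\Omega$. Take $U_n=B_k(V_{n_k})$ for $n_k\le n<n_{k+1}$, and note that $\theta_k\le2g_n$ for these $n$. $\square$

Combining these chains with doubling reduces the exponent.

**Theorem 3.3.** *Let $\lambda=3$ and $m=1$, or let $\lambda=4-2^{-m}$ with an integer $m\ge1$. There is information $N$ with*
$$r_{\lambda n}(N)\le54\,n^{1/(2m+2)}g_n,\qquad n\ge1.$$

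*Proof.* Put $\tau=1$ in the first case and $\tau=2$ in the second. Let $\sigma_j=\sum_{i=0}^j\tau^{-i}$, so that $\lambda=\tau+\sigma_m$ and $\sigma_m\le2$. Write $\ell(n)=n^{1/(2m+2)}$. Let $n[j]$ be the least $n'\ge n$ with $g_{n'}\le\ell(n)^{-j}g_n$, or $\infty$ if there is none.

Call $n$ *hard* if $n[m]>\sigma_mn$. Since $n[0]=n$, a hard $n$ has an index $j<m$ with
$$p:=n[j]\le\sigma_jn,\qquad n^+:=n[j+1]>\sigma_{j+1}n.$$
It follows that
$$\tau n+p\le\tau n^+,\qquad g_p\le\ell(n)g_k\quad(n\le k<n^+).\tag{3.3}$$

We build $N$ in rounds. A round starts with an integer $s$ and a list of at most $\tau s$ functionals; initially $s=1$ and the list is empty. Let $n$ be the first hard integer with $n\ge s$. Append a basis of $V_p$, ordered along the chain of Theorem 3.2.

Let $s\le k<n$. Then $k$ is not hard, so $\tau s+k[m]\le\lambda k$. If $k[m]\le p$, this gives
$$r_{\lambda k}(N)\le38\sqrt{2k}\,\ell(k)^{-m}g_k\le54\,\ell(k)g_k.$$
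If $k[m]>p$, it gives $r_{\lambda k}(N)\le g_p\le g_k$. For $n\le k<n^+$ we have $\tau s+p\le\lambda k$, and the bound follows from (3.3).

By (3.3) the next round may start with $s=n^+$. If $n^+=\infty$, pad the list with zeros. If there is no hard integer $n\ge s$, append the infinite sequence of Theorem 3.2; the last display then applies to all $k\ge s$. $\square$

## 4. LOWER BOUNDS

Let $q_0=1.4655\ldots$ be the real root of $q^3=q^2+1$, and put
$$\lambda_0=q_0+1/q_0=2.147\ldots.$$

**Theorem 4.1.** *There are a separable reflexive Banach space $F$ and a compact operator $S:F\to c_0$ of infinite rank such that every information $N$ has the following properties.*

(i) *If $1\le\lambda<\lambda_0$, then*
$$\limsup_{n\to\infty}\frac{r_{\lambda n}(N)}{\sqrt{n/\ln n}\;g_n}>0.$$

(ii) *If $1\le\lambda<4$ and $\gamma<(4-\lambda)^{3/2}/400$, then*
$$\limsup_{n\to\infty}\frac{r_{\lambda n}(N)}{n^\gamma g_n}=\infty.$$

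The proof uses finite-dimensional problems in which several prescribed sets of functionals are good, and all good information must nearly contain an affine combination of them. We first construct norms with this property. Below, $|\cdot|$ is a Euclidean norm. For maps between Euclidean spaces, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the sum of the singular values.

**Lemma 4.1.** *Fix $J$. For large $D$, put $M=D^3$ and $t=4\sqrt{D\ln D}$. There are $\xi_1,\dots,\xi_M\in\{-1,1\}^D$ with the following property. For all $D\times D$ matrices $B_0,\dots,B_J$ with $\|B_j\|\le1$ for $j\ge1$, some index $i$ satisfies*
$$|\langle\xi_i,B_0\xi_i\rangle|\ge\tfrac14|\operatorname{tr}B_0|,\tag{4.1}$$
$$|\langle\xi_{i'},B_j\xi_i\rangle-\delta_{ii'}\operatorname{tr}B_j|\le t,\qquad i'\le M,\ 1\le j\le J.\tag{4.2}$$

*Proof.* Choose the vectors independently and uniformly. Let $\mathcal P$ be the space of functions $P(\xi)=\langle\xi,B\xi\rangle$ on the cube, with the $L_2$ norm of the uniform measure. It has the orthonormal basis $1,\xi^{(a)}\xi^{(b)}$ $(a<b)$. Hence $\dim\mathcal P\le D^2$, $\|P\|_\infty\le D\|P\|_2$ and $\|P\|_2\ge|\operatorname{tr}B|$. Bonami's inequality for polynomials of degree two [7, §9.1] gives $\|P\|_4\le3\|P\|_2$. By the Paley–Zygmund inequality, $|P|\ge\|P\|_2/2$ with probability at least $1/144$.

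Fix $P$ of norm one and contractions $B_1,\dots,B_J$. Except with probability $e^{-aM}$, where $a>0$ is absolute, at least $M/200$ indices satisfy $|P(\xi_i)|\ge1/2$.

Call $i'$ a *witness against* $i$ if the left side of (4.2) exceeds $3\sqrt{D\ln D}$ for some $j$. The variance of $\langle\xi_i,B_j\xi_i\rangle$ is at most $2D$. So each $i$ is a witness against itself with probability at most $p_1=2J/(9\ln D)$, independently of the others. The probability that $M/500$ or more indices are of this kind is at most $2^Mp_1^{M/500}$.

Suppose that $M/500$ or more indices have a witness different from themselves. Then some set $I$ of at least $M/2000$ indices has, for each of its members, a witness outside $I$. To see this, split the indices at random into two classes, and keep those in the first class that have a witness in the second.

Now fix $I$ and condition on the vectors outside $I$. The events that $i\in I$ has a witness outside $I$ are independent. By Hoeffding's inequality, each has probability at most $p_2=2JMD^{-9/2}$. The case under consideration therefore has probability at most $2^Mp_2^{M/2000}$.

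Both $p_1$ and $p_2$ tend to zero, and $2/500<1/200$. So, for large $D$ and except with probability $3e^{-aM}$, some index has $|P(\xi_i)|\ge1/2$ and no witness.

Take a $1/(4D)$-net of the unit sphere of $\mathcal P$, and $D^{-1/2}$-nets of the set of contractions. They give $\exp(O(D^2\ln D))$ tuples $(P,B_1,\dots,B_J)$, so one choice of vectors works for all these tuples. Passing to an arbitrary tuple changes $P(\xi_i)$ by at most $1/4$, and the left side of (4.2) by at most $2\sqrt D$. $\square$

Define $\Gamma:\mathbb R^D\to\ell_\infty^M$ by $(\Gamma y)_i=\langle\xi_i,y\rangle$. Let $E$ be a finite-dimensional Euclidean space. Let $W_1,\dots,W_J:E\to\mathbb R^D$ be linear, write $Y=W_J$, and suppose that $\|Y-W_j\|\le\theta_j$ with $\theta_j>0$. We consider the problem on $E$ given by
$$S=\Gamma Y,\qquad\|f\|=\max\Big\{|f|,\ \max_j\theta_j^{-1}\|\Gamma(Y-W_j)f\|_\infty\Big\}.\tag{4.3}$$
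On $\ker W_j$ we have $\|Sf\|_\infty\le\theta_j\|f\|$, and so
$$g_{\operatorname{rank}W_j}(S)\le\theta_j.\tag{4.4}$$

**Lemma 4.2.** *Let $Z\subset E$ be a subspace on which the operator (4.3) has norm $r$. There are reals $\nu_1,\dots,\nu_{J-1}$ such that the map $\Psi=Y-\sum_{j<J}\nu_j(Y-W_j)$ satisfies*
$$\sum_{j<J}|\nu_j|\theta_j\le8r,\qquad\|\Psi|_Z\|_1\le8tr.$$

*Proof.* Put $T_j=(Y-W_j)/\theta_j$. Let $B:\mathbb R^D\to Z$ satisfy $\|B\|\le1$ and $|\operatorname{tr}T_jB|\le t$ for all $j$. Apply Lemma 4.1 to $B_0=YB$ and $B_j=T_jB$, and let $f=B\xi_i\in Z$. Then $\|f\|\le2t$ by (4.2), and $\|Sf\|_\infty\ge|\operatorname{tr}YB|/4$ by (4.1). By homogeneity, every $B:\mathbb R^D\to Z$ satisfies
$$|\operatorname{tr}YB|\le8tr\max\Big\{\|B\|,\ \max_{j<J}|\operatorname{tr}T_jB|/t\Big\}.$$
The Hahn–Banach theorem and trace duality give a map $A:Z\to\mathbb R^D$ and reals $\mu_j$ such that, for all $B$,
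$$\operatorname{tr}YB=\operatorname{tr}AB+\sum_{j<J}\mu_j\operatorname{tr}T_jB,\qquad\|A\|_1+t\sum_{j<J}|\mu_j|\le8tr.$$
Thus $A=\Psi|_Z$ for $\nu_j=\mu_j/\theta_j$. $\square$

To turn this into a bound on the number of functionals, note that a map $A:E\to\mathbb R^s$ with $AA^*=I$ is isometric on $Z\cap\operatorname{range}A^*$. Therefore
$$\operatorname{codim}Z\ge s-\|A|_Z\|_1.\tag{4.5}$$

We also need a finite quantitative form of the classical lower bound for online bidding (see [1]).

**Lemma 4.3.** *Let $1\le\lambda<4$. There are integers $0<a_1<\dots<a_J$, with $1\le J-1<200(4-\lambda)^{-3/2}$, having the following property. Whenever $b(k)\in\{k,\dots,J\}$ for $k=1,\dots,J$, some $k$ satisfies*
$$\sum_{j\in\{b(1),\dots,b(k)\}}a_j>\lambda a_k.$$

*Proof.* Let $\delta=4-\lambda$. Choose a rational $\rho$ between $(4/\lambda)^{1/3}$ and $(4/\lambda)^{1/2}$, and put
$$\kappa=\lambda\rho,\qquad p=\lceil9/\sqrt\delta\rceil,\qquad J=\lceil p\ln4/\ln\rho\rceil.$$
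Then $\kappa\le4-\delta/2\le4\cos^2(\pi/p)$. The bound on $J$ follows from $p\le11/\sqrt\delta$ and $\ln\rho\ge\delta/12$. Let $a_j=a_0\rho^j$, with $a_0$ chosen to make these numbers integers.

Suppose that the assertion fails for some $b$. Put $j_0=0$ and $j_{i+1}=b(j_i+1)$ as long as $j_i<J$. Let $s_0=0$ and $s_i=a_{j_1}+\dots+a_{j_i}$. The failure at $k=j_i+1$ gives $s_{i+1}\le\kappa a_{j_i}$. Hence $a_{j_i}\le\kappa^ia_0$, and $j_1,\dots,j_p$ are all defined.

For $1\le i<p$ we have $s_{i+1}\le\kappa(s_i-s_{i-1})$. Thus the numbers $u_i=\kappa^{-i/2}s_i$ satisfy $u_{i+1}+u_{i-1}\le\sqrt\kappa\,u_i$. Multiply by $\sin(i\pi/p)$ and sum. Since $u_0=0$ and $u_p>0$, we obtain $2\cos(\pi/p)<\sqrt\kappa$, a contradiction. $\square$

**Proposition 4.1.** *Let $1\le\lambda<4$. There are $\beta>(4-\lambda)^{3/2}/200$, $\eta>0$ and integers $0<a_1<\dots<a_J$ with the following property. For every large $n$ there are a finite-dimensional problem $S_n$ of the form (4.3) and numbers $\theta_1>\dots>\theta_J>0$ such that $g_{a_kn}(S_n)\le\theta_k$ for all $k$, while every information $N$ for $S_n$ satisfies*
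$$r_{\lambda a_kn}(N)\ge\eta\,(n/\ln n)^{\beta/2}\theta_k\quad\text{for some }k.\tag{4.6}$$
*If $\lambda<\lambda_0$, one may take $\beta=1$.*

*Proof.* We give two constructions. In both, $D$ is a fixed multiple of $n$ and $\operatorname{rank}W_j=a_jn$, so the upper bounds follow from (4.4). Put $H=D/t$, which has order $\sqrt{n/\ln n}$.

If no $\eta$ works, then along a sequence $n\to\infty$ there is information such that $r_{\lambda a_kn}(N)=o(H^\beta\theta_k)$ for every $k$. Let $Z_k$ be the common kernel of its first $\lfloor\lambda a_kn\rfloor$ terms. Then
$$Z_1\supset\dots\supset Z_J,\qquad\operatorname{codim}Z_k\le\lambda a_kn.\tag{4.7}$$
Lemma 4.2 supplies coefficients $\nu_j^k$ and maps $\Psi^k$ with
$$|\nu_j^k|\theta_j=o(H^\beta\theta_k)\quad(j<J),\qquad\|\Psi^k|_{Z_k}\|_1=o(tH^\beta\theta_k).\tag{4.8}$$
We derive a contradiction, passing to subsequences when needed.

*First construction: $\lambda<4$.* Take $a_1,\dots,a_J$ from Lemma 4.3 and let $\beta=1/(J-1)$. Let $E=\mathbb R^D=\bigoplus_j\mathbb R^{a_jn}$, and let $W_j$ be the orthogonal projection onto the $j$th summand. Put $\theta_j=H^{\beta(J-1-j)}$. Then $\|Y-W_j\|\le1\le\theta_j$ for $j<J$, and $Y-W_J=0$.

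With $\nu_J^k=1-\sum_{j<J}\nu_j^k$ we have $\Psi^k=\sum_{j\le J}\nu_j^kW_j$. By (4.8), $\nu_j^k\to0$ for $j<k$. So some $b(k)\ge k$ has $|\nu^k_{b(k)}|\ge1/(2J)$, and we may assume that $b$ does not depend on $n$.

Since $tH^\beta\theta_k\le tH=D$, (4.8) also gives $\|\Psi^k|_{Z_k}\|_1=o(n)$. Multiplying by $W_{b(k)}$, we get $\|W_{b(k)}|_{Z_k}\|_1=o(n)$. The $Z_k$ decrease, so (4.5) yields
$$\operatorname{codim}Z_k\ge n\sum_{j\in\{b(1),\dots,b(k)\}}a_j-o(n)$$
for every $k$. This contradicts (4.7) and Lemma 4.3.

*Second construction: $\lambda<\lambda_0$ and $\beta=1$.* Choose a rational $\mu$ with $\max\{\lambda,2\}<\mu<\lambda_0$, and write $\mu=q+1/q$ with $1<q<q_0$. Define
$$a'_1=0,\qquad a'_2=\mu,\qquad a'_{k+1}=\mu a'_k-a'_{k-1}-1\quad(k\ge2).$$
The differences $\delta_k=a'_{k+1}-a'_k$ satisfy $\delta_{k+1}=\mu\delta_k-\delta_{k-1}$ for $k\ge2$, whence
$$\delta_{k+1}-\delta_k/q=q^{k-2}(q^3-q^2-1),\qquad k\ge1.$$
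The right side is negative and unbounded, so the $\delta_k$ cannot all be positive. Let $J$ be the first index with $\delta_J\le0$; then $J\ge3$.

Put $a_1=1$ and $a_k=a'_k$ for $2\le k\le J$. Multiply all the $a_k$ and $a'_k$ by a common denominator. We obtain increasing positive integers $a_k$ with
$$
\begin{aligned}
a_2&=\mu a_1,\\
a_1+a'_{k-1}+a_{k+1}&=\mu a_k\qquad(2\le k<J),\\
a_1+a'_{J-1}+a_J&\ge\mu a_J.
\end{aligned}\tag{4.9}
$$

Let $m_1=a_1$ and $m_l=a'_l-a'_{l-1}$ for $2\le l\le J$. Write $\mathbb R^D=\bigoplus_l\mathbb R^{m_ln}$. An element $f\in E$ has orthogonal components
$$x_l\in\mathbb R^{m_ln}\quad(1\le l\le J),\qquad y_{lj}\in\mathbb R^{m_ln}\quad(2\le l\le j<J).$$
Put $\theta_j=D^{-j}$ and
$$Yf=(0,\theta_1x_2,\dots,\theta_{J-1}x_J),\qquad W_1f=(\theta_1x_1,0,\dots,0).$$
For $2\le j<J$, let the $l$th component of $W_jf$ be $\theta_{l-1}x_l+\theta_jy_{lj}$ if $2\le l\le j$, and zero otherwise. Then $\operatorname{rank}W_j=a_jn$ and $\|Y-W_j\|\le\theta_j$. The components of $\Psi^k$ are
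$$\Psi^k_1=\nu_1^k\theta_1x_1,\qquad
\Psi_l^k=\alpha_l^k\theta_{l-1}x_l+\sum_{l\le j<J}\nu_j^k\theta_jy_{lj}\quad(l\ge2),$$
where $\alpha_l^k=1-\sum_{j<l}\nu_j^k$. Since $H\le D$, (4.8) implies
$$\|\Psi_l^k|_{Z_k}\|_1=o(n\theta_k),\qquad \nu_j^k\theta_j=o(\theta_{k-1})\quad\text{if }k\ge2.\tag{4.10}$$
In particular, $\nu_j^k\to0$ for $j<k$, and $\alpha_l^k\to1$ for $2\le l\le k$.

A *form of block $l$* is a real linear combination of $x_l$ and the $y_{lj}$, regarded as a map $E\to\mathbb R^{m_ln}$. Its length $|u|$ is the Euclidean length of its coefficient vector, so $\|u\|_1=m_ln|u|$. Call a form with coefficients independent of $n$ *$k$-small* if $\|u|_{Z_k}\|_1=o(n)$. The $k$-small forms of a block make up a linear space, which increases with $k$.

We use two facts about forms. First, if nonzero forms $u_n$ satisfy $\|u_n|_{Z_k}\|_1=o(n|u_n|)$, then along a subsequence $u_n/|u_n|$ converges to a nonzero $k$-small form. Second, if block $l$ has $\rho_l$ independent $k$-small forms for each $l$, we may orthonormalize them and apply (4.5) and (4.7) to get
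$$\sum_lm_l\rho_l\le\lambda a_k.\tag{4.11}$$

We may assume that each $\nu_j^j$, $j<J$, either tends to 1 or stays bounded away from 1. Let $k$ be the first index of the second kind, or $k=J$ if there is none. We find the following $k$-small forms.

(a) For $2\le l\le k$, (4.10) gives $\Psi_l^k/\theta_{l-1}\to x_l$. So $x_l$ is $k$-small.

(b) If $k<J$, then $\alpha_{k+1}^k$ stays bounded away from zero. The length of $\Psi^k_{k+1}$ is therefore at least a constant times $\theta_k$. By (4.10), block $k+1$ has a nonzero $k$-small form.

(c) If $k\ge2$, then $\Psi^1_1/\theta_1\to x_1$. So $x_1$ is 1-small, and hence $k$-small.

(d) For $2\le l\le k-1$, consider
$$u_n=\Psi_l^{k-1}/\alpha_l^{k-1}-\Psi_l^k/\alpha_l^k.$$
This form does not involve $x_l$. Its coefficient at $y_{l,k-1}$ is $(1+o(1))\theta_{k-1}$, because $\nu_{k-1}^{k-1}\to1$ and $\nu_{k-1}^k\to0$. Also $\|u_n|_{Z_k}\|_1=o(n\theta_{k-1})$. So block $l$ has a second $k$-small form, independent of $x_l$.

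Counting these forms, the sum in (4.11) is at least the left side of the line of (4.9) that corresponds to $k$. It is thus at least $\mu a_k>\lambda a_k$, a contradiction. $\square$

*Proof of Theorem 4.1.* List the rationals in $[1,4)$ as $\lambda_1,\lambda_2,\dots$, each infinitely often. Apply Proposition 4.1 to $\lambda_i$, with $\beta=1$ if $\lambda_i<\lambda_0$, and with constants that depend only on the value of $\lambda_i$. Choose the parameter $n=n_i$ so large that the proposition holds and the previously chosen domains have total dimension $s_i\le n_i/i$. Call the resulting problem $S^i:F_i\to\ell_\infty^{M_i}$.

Multiply $S^i$ and its numbers $\theta_k^i$ by a small positive constant, keeping the norm of $F_i$. Choose the constant so that $\|S^i\|\le1/i$ and $\|S^i\|\le\theta_k^{i'}$ for all $i'<i$ and all $k$. Let $F$ be the $\ell_2$-sum of the $F_i$, and let $S=\bigoplus_iS^i:F\to c_0$. This operator is compact and has infinite rank.

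Let $N$ be any information. For each $i$, choose $k$ as in (4.6) for the restriction of $N$ to $F_i$, and put $m=s_i+a_kn_i$. Evaluating all coordinates in $F_1,\dots,F_{i-1}$ and using optimal information on $F_i$ gives $g_m(S)\le\theta_k^i$.

Fix a rational $\lambda'\in(\lambda,4)$, and let $i\to\infty$ through the indices with $\lambda_i=\lambda'$. Then $m$ has the order of $n_i$, and eventually $\lambda m\le\lambda'a_kn_i$. Therefore
$$r_{\lambda m}(N)\ge\eta\,(n_i/\ln n_i)^{\beta/2}g_m(S).$$
Taking $\lambda'<\lambda_0$ proves (i). Taking $\lambda'$ close to $\lambda$ proves (ii). $\square$

Together with §3, the theorem gives
$$
\begin{aligned}
&\gamma(\lambda)=\tfrac12&&\text{for }1\le\lambda<\lambda_0,\\
&\gamma(\lambda)\le\tfrac14&&\text{for }\lambda\ge3,\\
&\gamma(\lambda)=0&&\text{if and only if }\lambda\ge4,
\end{aligned}
$$
and $\gamma(\lambda)\to0$ as $\lambda\to4^-$. In particular, allowing twice as many functionals does not improve the exponent at all.

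We now pass to noisy data and the ideal stopping condition. The last step of the proof is the series construction used for Trojan's theorem (see [9]).

**Theorem 4.2.** *Let $S$ be the operator of Theorem 4.1, and suppose that $\bar c=\lim_{\Delta\to0^+}c(\Delta)$ is finite. Let $1\le\lambda<4$ and $0\le\gamma<(4-\lambda)^{3/2}/400$, or let $1\le\lambda<\lambda_0$ and $0\le\gamma<1/2$. Then, for all $N$, $\bar\Delta$ and $\phi$, the elements $f\in K$ such that*
$$\mathbb C(\phi,N,\bar\Delta,f)\big(\varepsilon\,\mathrm{MC}^d(\varepsilon)^\gamma\big)\le\lambda\,\mathrm{MC}^d(\varepsilon)\quad\text{for all small }\varepsilon\tag{4.12}$$
*form a boundary set in $K$.*

*Proof.* For fixed $L_1,\dots,L_n$, an element $h$ with all $|L_i(h)|\le\Delta$ lies within $O(\Delta)$ of their common kernel. Optimal functionals with a small positive $\Delta$ therefore show that $\mathrm{MC}^d(2\omega g_n)\le\bar cn$. Put $\varepsilon_n=2\omega g_n(\bar cn)^\gamma$ and
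$$A_n=\{f\in K:\ \mathbb C(\phi,N,\bar\Delta,f)(\varepsilon_n)\le\lambda\bar cn\}.$$
Since $g_n\to0$, an element satisfying (4.12) belongs to $A_n$ for all large $n$.

Choose $\lambda'>\lambda$ such that $(\lambda',\gamma)$ still satisfies the hypothesis. Choose $\Delta_0\in(0,1]$ with $c(\Delta_0)\ge\bar c\lambda/\lambda'$. Let $N'$ consist of those $L_i$ for which $\Delta_i\le\Delta_0$, padded with zeros if there are finitely many. Let $Z_n$ be the common kernel of its first $\lfloor\lambda'n\rfloor$ terms. By Theorem 4.1,
$$\limsup_{n\to\infty}\|S|_{Z_n}\|/\varepsilon_n=\infty.\tag{4.13}$$

We claim that
$$f,f'\in A_n,\quad f-f'\in Z_n,\quad\|f-f'\|\le\Delta_0
\quad\Longrightarrow\quad\|Sf-Sf'\|\le2\varepsilon_n.\tag{4.14}$$
Let $j$ be the larger of the two stopping indices. The first $j$ evaluations cost at most $\lambda\bar cn$, so at most $\lambda'n$ of them belong to $N'$. The data $z_i=L_i(f)$, $i\le j$, are then admissible for both elements. Both errors at step $j$ are at most $\varepsilon_n$, which proves (4.14).

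Take any closed ball in $K$ with center $f_0$ and radius $\rho\le\Delta_0/2$. By (4.13) we can choose increasing $n_i$ and elements $h_i\in Z_{n_i}$ with
$$\|h_i\|\le2^{-i}\rho,\qquad\|Sh_i\|=4\varepsilon_{n_i},\qquad\varepsilon_{n_{i+1}}\le\varepsilon_{n_i}/3.$$
Given $f_{i-1}$, consider the set
$$\{Sf:\ f\in A_{n_i},\ f-f_{i-1}\in Z_{n_i},\ \|f-f_{i-1}\|\le\rho\}.$$
Its diameter is at most $2\varepsilon_{n_i}$ by (4.14). We can therefore choose the sign in $f_i=f_{i-1}\pm h_i$ so that $Sf_i$ has distance at least $3\varepsilon_{n_i}$ from it.

The limit $f=\lim f_i$ lies in the given ball. For each $i$ it satisfies $f-f_{i-1}\in Z_{n_i}$, $\|f-f_{i-1}\|\le\rho$ and $\|Sf-Sf_i\|\le2\varepsilon_{n_i}$. Hence $f\notin A_{n_i}$ for every $i$, and (4.12) fails for $f$. $\square$

Theorem 3.1 applies to this problem. The proof above shows that $\mathrm{MC}^d$ is finite. It tends to infinity because information of cost at most $b$ has $r_n(N,\bar\Delta)\ge\Delta_0g_{\lfloor b/c(\Delta_0)\rfloor}>0$. So the constant in Theorem 3.1 cannot be lowered, even with ideal stopping and with the accuracy relaxed by a small power of the cost.

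We close with the cost function used in the example of [5]. It is unbounded, and for it the constant 4 is optimal for a simpler reason: refining a value is charged in full.

**Example.** Let $S$ be the identity on $\mathbb R$, and let $c(\Delta)=\max\{0,\log_2(1/\Delta)\}$. Then $\mathrm{MC}^d(\varepsilon)=\log_2(\omega/\varepsilon)$ for small $\varepsilon$. Suppose that $\mathbb C^d(N,\bar\Delta)(\alpha\varepsilon)\le\lambda\,\mathrm{MC}^d(\varepsilon)$ for all small $\varepsilon$, where $\lambda<\kappa<4$.

Let $x_1<x_2<\cdots$ be the positive values taken by $\log_2(1/r_n(N,\bar\Delta))$, and let $s_i=x_1+\dots+x_i$. Then $x_i\to\infty$, and reaching $x_i$ costs at least $s_i$. Letting $\alpha\varepsilon$ increase to $\omega2^{-x_i}$ gives
$$s_{i+1}\le\lambda(x_i+\log_2\alpha)\le\kappa(s_i-s_{i-1})$$
for large $i$. As in [1], it follows that $s_{i+1}/s_i\le(\kappa/4)\,s_i/s_{i-1}$. This is impossible, since all these ratios exceed one. $\square$

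*Remark.* By (2.1), the $g_n$ are the Kolmogorov widths of $\Omega$ in $F^*$. Theorem 4.1 thus gives a compact convex symmetric set in a reflexive space for which every nested sequence of subspaces suffers the stated losses.

Two features of the example are unavoidable. The space $F$ cannot be a Hilbert space, for then we may take $Q_k=\|\cdot\|^2$ in the proof of Theorem 3.2, and the factor $\sqrt n$ disappears. Also, for the cost functions of Theorem 4.2, condition (A) must fail. Under (A), a constant loss in accuracy would compensate for the factor 4 in Theorem 3.1. $\square$
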